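# Optimal Sample Bounds for Learning Probabilistic Automata via Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** State merging learns any class of probabilistic deterministic automata whose states an oracle can tell apart from $m$ suffixes. We determine the cost of this reduction. For $n$ states, alphabet $\Sigma$ and expected length $L$, we show that $\tilde O(n|\Sigma|Lm/\varepsilon)$ strings suffice for KL-divergence $\varepsilon$. Under the noisy XOR assumption, no efficient learner can lower the exponent of any of these five parameters, whatever form its hypotheses take. We also determine the cost of $\mu_p$-distinguishability for every $p>1$. The exponent $\max\{2,\,p/(2p-2)\}$ of $1/\mu$ is achievable, and under the same assumption it is optimal. For $p<3/2$, no test designed for arbitrary distributions attains it.

## 1 Introduction

Suppose that $m$ strings are enough to decide whether two states of an automaton coincide. How many strings does an efficient algorithm need to learn the whole automaton? We answer this question for probabilistic deterministic finite automata (PDFA).

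Some help in comparing states appears to be necessary, since Kearns et al. (1994) encoded noisy parities as PDFA. Ron et al. (1995) learned acyclic PDFA whose suffix distributions are $\mu$ apart in $L_\infty$. Clark and Thollard (2004) allowed cycles, given a bound $L$ on expected length. Guttman, Vishwanathan and Williamson (2005) replaced the $L_\infty$ test by an arbitrary oracle. The algorithm behind their main theorem draws

$$\tilde O\left(\frac{n^5|\Sigma|^3L^5}{\varepsilon^2}\max\Big\{m,\frac{|\Sigma|^2L^4}{\varepsilon^4}\Big\}\right)\tag{1}$$

strings. (Their statement displays only the maximum, which is the size of one test sample. The total follows from their Appendices A and B.) They applied the theorem to separation in $L_2$ and conjectured that separation in any $L_p$ with $p>1$ suffices.

Later work removed $L$ when error is measured in variation distance (Palmer and Goldberg, 2007), refined the tests (Balle et al., 2013), and adapted state merging to streams (Gavaldà et al., 2006; Balle et al., 2014; Baumgartner and Verwer, 2026). To our knowledge, all the resulting worst-case sample bounds are at least quadratic in $n$. On the negative side, Balle et al. (2010) proved a lower bound of $\mu^{-c}$ queries, for every $c<1$, in a restricted query model.

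We prove three results.

- Under the same hypotheses, (1) can be replaced by $\tilde O(n|\Sigma|Lm/\varepsilon)$ (Theorem 1).
- For separation $\mu$ in $L_p$, there is an efficient oracle whose exponent of $1/\mu$ is $\max\{2,p/(2p-2)\}$ (Theorem 2).
- Under the noisy XOR assumption, all these exponents are optimal among polynomial-time learners (Theorem 3).

The upper bounds are unconditional.

Section 2 fixes notation, and Sect. 3 proves an inequality for suffix distributions. Section 4 uses it to test $\mu_p$-distinguishability. Section 5 presents the learning theorem, its consequences and the lower bounds. Pseudocode and the remaining proofs are in the appendices.

## 2 Notation

A PDFA is a tuple $A=(Q,\Sigma,q_0,q_f,\zeta,\tau,\gamma)$. In state $q\in Q$ it emits a symbol $\sigma\in\Sigma\cup\{\zeta\}$ with probability $\gamma_q(\sigma)$ and moves to $\tau(q,\sigma)$. The symbol $\zeta$ leads to the final state $q_f\notin Q$, which is reached almost surely from every state. The *suffix distribution* $P_q$ is the law of the string generated from $q$, and the target is $P=P_{q_0}$.

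Throughout, $|Q|\le n$ and $a=|\Sigma|+1$. The number $L\ge1$ bounds the expected length under every $P_q$. The parameters $\varepsilon,\delta,\mu$ lie in $(0,1)$. Logarithms are natural, and $\tilde O$ hides logarithmic factors. We write $\mathrm{TV}(D_1,D_2)=\frac12\|D_1-D_2\|_1$. For $1<p\le\infty$, let $1/p+1/p'=1$ and

$$\kappa(p)=\max\{2,\ p'/2\}.$$

**Definition 1 (Efficient KL-PAC learner).** A learner receives the parameters of a class and independent strings from a target $P$ in it. With probability at least $1-\delta$ it must output a distribution $\hat P$ with $\mathrm{KL}(P\|\hat P)\le\varepsilon$. It is *efficient* if it runs in time polynomial in $n,|\Sigma|,L,1/\varepsilon,1/\delta,1/\mu$ and the length of its input, and if $\hat P(x)$ can be computed in time polynomial in these parameters and $|x|$.

Our algorithms output PDFA. The lower bounds allow any hypothesis permitted by Definition 1.

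## 3 A Collision Inequality for Suffix Distributions

Cut a string once its prefix has become rare. Only the current state carries information across the cut, and this limits the probability of collisions. In this section and in Appendix C, strings include their final $\zeta$, and $\pi(w)$ is the probability that a string drawn from $D$ begins with $w$.

**Lemma 1.** *Let $D$ be a mixture of suffix distributions of a PDFA with at most $n$ states. Let $F$ be a prefix-free set of words with $\pi(w)\le\theta$ for all $w\in F$. Put $\varphi(v)=\sum_{w\in F}D(wv)$. Then*

$$\sum_{v:\varphi(v)>0}\ \sum_{w\in F}\frac{D(wv)^2}{\varphi(v)}\le(n+1)\theta .$$

*Proof.* For $q\in Q\cup\{q_f\}$, let $\alpha_q(w)$ be the probability of emitting $w$ and then being in $q$. Let $P_{q_f}$ be the point mass on the empty word, and put $R_q=\sum_{w\in F}\alpha_q(w)$. Then

$$D(wv)=\sum_q\alpha_q(w)P_q(v),\qquad \sum_q\alpha_q(w)\le\theta,\qquad R_qP_q(v)\le\varphi(v).$$

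By Cauchy–Schwarz,

$$\sum_{w\in F}D(wv)^2\le\theta\sum_qR_qP_q(v)^2\le\theta\,\varphi(v)\sum_qP_q(v).$$

Divide by $\varphi(v)$ and sum over $v$. □

## 4 Testing $\mu_p$-Distinguishability

**Definition 2 (Guttman et al., 2005).** A PDFA is *$\mu_p$-distinguishable* if $\|P_q-P_{q'}\|_p\ge\mu$ whenever $q\ne q'$.

These classes grow as $p$ decreases. The inequality $\|\Delta\|_p\le\|\Delta\|_1^{1/p}\|\Delta\|_\infty^{1/p'}$ turns separation $\mu$ in $L_p$ into separation $\Omega(\mu^{p'})$ in $L_\infty$. Polynomial learnability for fixed $p>1$ therefore already follows from Clark and Thollard (2004), with exponent $2p'$. Our concern is the best exponent.

**Theorem 2.** *There are polynomial-time tests that distinguish $D_1=D_2$ from $\|D_1-D_2\|_p\ge\mu$, with error probability at most $\delta$, using the following numbers of strings:*

*(i) $O(\mu^{-2}\log(2/\delta))$, for $p\ge3/2$ and arbitrary distributions;*

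*(ii) $\tilde O(\sqrt{n|\Sigma|L}\;\mu^{-\kappa(p)})$, for any fixed $p>1$ and suffix distributions of a PDFA.*

The proof is in Appendix C. It combines a quadratic statistic in the manner of Chan et al. (2014) with weights taken from a preliminary sample, an idea of Diakonikolas and Kane (2016). Part (i) is a routine use of these ideas. Part (ii) uses Lemma 1 to assign useful weights to strings that have never been observed. The exponent $\kappa(p)$ previously arose in the bounds of Waggoner (2015) for uniformity testing.

Part (ii) needs the automaton. Closeness testing of arbitrary distributions on $K$ points, at constant $L_1$ distance, requires $\Omega(K^{2/3})$ samples (Valiant, 2011). Since $\|\Delta\|_p\ge K^{-1/p'}\|\Delta\|_1$, a general $L_p$ test requires $\Omega(\mu^{-2p'/3})$ samples. For every $p<3/2$ we have $2p'/3>\kappa(p)$.

## 5 State Merging with Oracles at Optimal Cost

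**Definition 3 (Matching oracle; Guttman et al., 2005).** An oracle *$(\delta,m)$-matches* a class $\mathcal H$ if the following holds for all states $q,q'$ of every $A\in\mathcal H$. Given independent samples of size $m$ from $P_q$ and $P_{q'}$, it decides whether $q=q'$ with error probability at most $\delta$.

Nothing is assumed about the oracle's behaviour on other inputs.

**Theorem 1.** *Let $\mathcal H$ be a class of PDFA with at most $n$ states and a $(\delta/(3n^2|\Sigma|),m)$-matching oracle. Put $\lambda=\lceil2\log(48na/\delta)\rceil$. For every target in $\mathcal H$:*

*(i) If expected lengths are at most $L$, Algorithm 1 draws*
$$O\Big(\frac{n|\Sigma|L}{\varepsilon}\,(m\log a+\lambda)\Big)$$
*strings and achieves $\mathrm{KL}(P\|\hat P)\le\varepsilon$ with probability at least $1-\delta$.*

*(ii) With no bound on lengths, a variant draws $O(n|\Sigma|(m/\varepsilon+\lambda/\varepsilon^2))$ strings and achieves $\mathrm{TV}(P,\hat P)\le\varepsilon$ with probability at least $1-\delta$.*

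*Both algorithms run in polynomial time, call the oracle at most $n^2|\Sigma|$ times, and output a PDFA with at most $n+1$ states.*

The algorithm is state merging in streaming form, as in Gavaldà et al. (2006) and Balle et al. (2014). The savings come from two steps in the analysis (Appendix B):

- We count the strings that leave the current graph over the entire run. There are at most $n|\Sigma|m$, which permits a mistake-bound argument (cf. Littlestone, 1989).
- We weight each state's estimation error by how often the state is visited, so no uniform accuracy is required.

### 5.1 Learning $\mu_p$-Distinguishable Automata

The tests of Theorem 2 are matching oracles. Substituting them in Theorem 1 gives the following.

**Corollary 1.** *The $\mu_p$-distinguishable PDFA are efficiently KL-PAC learnable from*

$$\tilde O\Big(\frac{n|\Sigma|L}{\varepsilon\mu^2}\Big)\text{ strings if }p\ge\tfrac32,\qquad \tilde O\Big(\frac{(n|\Sigma|L)^{3/2}}{\varepsilon\mu^{\kappa(p)}}\Big)\text{ strings for any fixed }p>1.$$

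### 5.2 Lower Bounds

The obstacle to using fewer strings is computational, so we need a hardness assumption. Let $[s]=\{0,\dots,s-1\}$. A *secret* $z$ consists of $k$ tables $z_t:[s]\to\{0,1\}$. For $\sigma\in[s]^k$ write $z(\sigma)=\bigoplus_tz_t(\sigma_t)$. A *noise bit* equals 1 with probability $1/4$.

**Assumption (Noisy XOR).** Fix $k\ge3$ and $c<k/2$, and draw a uniform secret $z$. Consider $\lfloor s^c\rfloor$ pairs $(\sigma,z(\sigma)\oplus e)$, with independent uniform tuples $\sigma$ and noise bits $e$. Every randomized polynomial-time algorithm has advantage $o(1)$, as $s\to\infty$, in distinguishing these *planted* pairs from *random* pairs, whose second entries are independent uniform bits.

This is the usual sparse noisy parity assumption at the threshold $s^{k/2}$, originating in Feige (2002) and Alekhnovich (2003). It is supported by statistical-query and sum-of-squares lower bounds (Feldman et al., 2015; Kothari et al., 2017). Our version follows from the one with a single pool of $ks$ variables: keep the constant fraction of equations having one variable in each table.

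**Theorem 3.** *Assume noisy XOR. Fix $\eta>0$ and let $\delta=1/2$.*

*(i) Let $n,L,1/\varepsilon,1/\mu$ be any fixed positive rational powers of $|\Sigma|$, rounded up, with $L\le1/\mu$. No efficient learner learns the $\mu_\infty$-distinguishable PDFA, for all large $|\Sigma|$, from*
$$|\Sigma|^{-\eta}\cdot\frac{n|\Sigma|L}{\varepsilon\mu^2}$$
*strings.*

*(ii) Fix $p\in(1,\infty]$ and $C>0$. No efficient learner learns the $\mu_p$-distinguishable PDFA from $(n|\Sigma|L/\varepsilon)^C\mu^{-\kappa(p)+\eta}$ strings.*

The class in (i) has an efficient oracle with $m=\tilde O(\mu^{-2})$. Hence none of the five exponents in Theorem 1(i) can be lowered. This class also lies in every $\mu_p$-distinguishable class, so the first bound of Corollary 1 is tight in the same sense. By (ii), the exponent $\kappa(p)$ cannot be lowered even at an arbitrary polynomial cost in the other parameters.

The proof (Appendix D) starts from the parity automata of Kearns et al. (1994). To make their states distinguishable, we must let them give hints about the running parity. We mask those hints with a key computed at the beginning of each string. A string then gives at most one useful hint, of bias $O(\mu)$, while failing to learn the parity costs $\Omega(L)$ on that string.

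## 6 Discussion and Conclusion

Learning with a matching oracle costs $\tilde O(n|\Sigma|L/\varepsilon)$ times the sample size of one test. Under the noisy XOR assumption this overhead is optimal up to arbitrarily small powers. The best exponent of $1/\mu$ is then 2 for $p\ge4/3$ and $p'/2$ for $p<4/3$.

Two questions remain. For $p<3/2$, we do not know whether the extra factor $\sqrt{n|\Sigma|L}$ in Corollary 1 is necessary. Also, our lower bounds use growing alphabets, and we have not determined the joint dependence on the other parameters for a fixed alphabet.

## References

M. Alekhnovich. More on average case vs approximation complexity. *FOCS*, 2003.

B. Balle, J. Castro, and R. Gavaldà. A lower bound for learning distributions generated by probabilistic automata. *ALT*, 2010.

B. Balle, J. Castro, and R. Gavaldà. Learning probabilistic automata: A study in state distinguishability. *Theoret. Comput. Sci.*, 473, 2013.

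B. Balle, J. Castro, and R. Gavaldà. Adaptively learning probabilistic deterministic automata from data streams. *Machine Learning*, 96, 2014.

R. Baumgartner and S. Verwer. PAC learning PDFA from data streams. arXiv:2604.02244, 2026.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

A. Clark and F. Thollard. PAC-learnability of probabilistic deterministic finite state automata. *JMLR*, 5:473–497, 2004.

I. Diakonikolas and D. Kane. A new approach for testing properties of discrete distributions. *FOCS*, 2016.

U. Feige. Relations between average case complexity and approximation complexity. *STOC*, 2002.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *STOC*, 2015.

R. Gavaldà, P. Keller, J. Pineau, and D. Precup. PAC-learning of Markov models with hidden state. *ECML*, 2006.

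O. Guttman, S. V. N. Vishwanathan, and R. C. Williamson. Learnability of probabilistic automata via oracles. *ALT*, 2005.

M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

N. Littlestone. From on-line to batch learning. *COLT*, 1989.

N. Palmer and P. Goldberg. PAC-learnability of probabilistic deterministic finite state automata in terms of variation distance. *Theoret. Comput. Sci.*, 387, 2007.

D. Ron, Y. Singer, and N. Tishby. On the learnability and usage of acyclic probabilistic finite automata. *COLT*, 1995.

P. Valiant. Testing symmetric properties of distributions. *SIAM J. Comput.*, 40, 2011.

B. Waggoner. $\ell_p$ testing and learning of discrete distributions. *ITCS*, 2015.

## A Pseudocode for the Learner

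Follow a string from the root of a labelled graph $G$. It *exits at* $(v,\sigma)$ if it reaches $v$, its next symbol is $\sigma\in\Sigma$, and $v$ has no edge labelled $\sigma$. Its *head* is the part up to and including that symbol, and its *tail* is the rest. A string that never exits is its own head.

**Algorithm 1.**

1. Let $G$ be a single root. Draw $m$ strings as its reference sample.
2. Repeat $N_1$ times:
   - Draw a string. If it exits at $(v,\sigma)$, add its tail to the bucket $S_{v,\sigma}$.
   - If that bucket now holds $m$ strings, use the oracle to compare it with each node's reference sample.
     - If some node matches, add an edge labelled $\sigma$ from $v$ to the first such node.
     - Otherwise create a node with reference sample $S_{v,\sigma}$ and direct the edge there. Abort if this gives more than $n$ nodes.
3. Draw $N_2$ fresh strings and follow their heads. For each string and each node $v$ it visits, record the symbol emitted at its first visit to $v$.
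4. If $T$ symbols were recorded at $v$, with counts $c_\sigma$, set $\hat\gamma_v(\sigma)=(c_\sigma+\lambda)/(T+a\lambda)$.
5. Direct all missing edges to a ground node, which emits uniformly from $\Sigma\cup\{\zeta\}$ and loops until it emits $\zeta$.

Set $N_1=\lceil(2n|\Sigma|m+8\lambda)/\rho_0\rceil$. For part (i), take

$$\rho_0=\frac{\varepsilon}{2(L+1)\log a},\qquad N_2=\Big\lceil\frac{384\,na\lambda(L+1)}{\varepsilon}\Big\rceil .$$

For part (ii), take $\rho_0=\varepsilon/3$ and $N_2=\lceil1728\,na\lambda/\varepsilon^2\rceil$. In this variant, Step 3 records all visits. Step 4 then uses the first $T$ records, where $T$ is the largest power of two not exceeding their number, or zero if there are none.

## B Proof of Theorem 1

We repeatedly use the Chernoff bound: a binomial variable of mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$.

**Lemma 2.** *With probability at least $1-2\delta/3$, Step 2 ends with a subgraph of the target that a fresh string exits with probability at most $\rho_0$.*

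*Proof.* Consider the ideal run, in which every query is answered correctly. Its graph is always a subgraph of the target. Each pair $(v,\sigma)$ fills its bucket at most once, so there are at most $n^2|\Sigma|$ queries and at most $n|\Sigma|m$ exits.

The evolution of the ideal run depends only on the heads. Conditional on all heads, the tails are independent, and a tail in $S_{v,\sigma}$ has law $P_{\tau(v,\sigma)}$. The root's reference sample is independent of all of them. Every ideal query is therefore a valid input to the oracle. By a union bound, the actual and ideal runs coincide with probability at least $1-\delta/3$.

Let $\rho_t$ be the exit probability before the $t$-th string of the ideal run, for $t\ge1$. It is nonincreasing. Realize the event that this string exits as $\{U_t\le\rho_t\}$, for independent uniform $U_t\in[0,1]$. If the final exit probability exceeds $\rho_0$, then

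$$|\{t\le N_1:U_t\le\rho_0\}|\le n|\Sigma|m.$$

The left side is binomial with mean at least $2n|\Sigma|m+8\lambda$. This event has probability at most $e^{-\lambda}\le\delta/3$. □

**Lemma 3.** *Apply the estimator of Step 4 to $T$ independent symbols from $\gamma$. With probability at least $1-2ae^{-\lambda}$,*
$$\mathrm{KL}(\gamma\|\hat\gamma)\le24a\min\{1,\lambda/T\}.$$

*Proof.* If $T<\lambda$, every entry of $\hat\gamma$ is at least $1/(a+1)$, which suffices. Suppose $T\ge\lambda$. Bernstein's inequality gives, with the stated probability,

$$|c_\sigma-T\gamma(\sigma)|\le\sqrt{2T\gamma(\sigma)\lambda}+\lambda\quad\text{for all }\sigma.$$

The right side is at most $T\gamma(\sigma)/2+2\lambda$, so $T\gamma(\sigma)\le4(c_\sigma+\lambda)$. Hence

$$(c_\sigma+\lambda-T\gamma(\sigma))^2\le4T\gamma(\sigma)\lambda+8\lambda^2\le24\lambda(c_\sigma+\lambda).$$

Put $u_\sigma=(c_\sigma+\lambda)/T$. Using $\log x\le x-1$ twice,

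$$\mathrm{KL}(\gamma\|\hat\gamma)=\sum_\sigma\gamma(\sigma)\log\frac{\gamma(\sigma)}{u_\sigma}+\log\sum_\sigma u_\sigma\le\sum_\sigma\frac{(\gamma(\sigma)-u_\sigma)^2}{u_\sigma}\le\frac{24a\lambda}{T}.\qquad\square$$

Now fix a graph as in Lemma 2. Let $X_v$ count a string's visits to $v$ before it exits. Put $p_v=\Pr[X_v\ge1]$, $W_v=\mathbb EX_v$ and $K_v=\mathrm{KL}(\gamma_v\|\hat\gamma_v)$.

*Part (i).* From any state, at most $L+1$ further symbols are emitted in expectation. Thus $W_v\le(L+1)p_v$. Each step after an exit contributes at most $\log a$ to the divergence. The chain rule gives

$$\mathrm{KL}(P\|\hat P)\le(L+1)\sum_vp_vK_v+\rho_0(L+1)\log a.\tag{2}$$

The number $T$ of records at $v$ is binomial with mean $N_2p_v$. Given $T$, the records are independent with law $\gamma_v$. If $N_2p_v\ge8\lambda$, then $T\ge N_2p_v/2$ except with probability $e^{-\lambda}$, and Lemma 3 gives $p_vK_v\le48a\lambda/N_2$. Otherwise Lemma 3 gives $p_vK_v\le192a\lambda/N_2$.

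These bounds hold at all nodes except with probability $n(2a+1)e^{-\lambda}\le\delta/3$. Each term of (2) is then at most $\varepsilon/2$.

*Part (ii).* Call $v$ *frequent* if $N_2p_v\ge16\lambda$. Given $X_v\ge1$, the variable $X_v$ is geometric with mean $W_v/p_v$, so it is at least half that mean with probability at least $1/2$. For frequent $v$, the Chernoff and Markov bounds therefore place the number of records in $[N_2W_v/8,\ N_2W_ve^\lambda]$, except with probability $2e^{-\lambda}$. This leaves at most $7\lambda$ possible values of $T$, all at least $N_2W_v/16$.

The symbols emitted at successive visits to $v$ can be drawn in advance as an independent sequence. Apply Lemma 3 to its initial segments of these lengths. Except with probability $16na\lambda e^{-\lambda}\le\delta/3$, every frequent node satisfies $W_vK_v\le384a\lambda/N_2$.

Stop each string when it exits or reaches a node that is not frequent. Under $P$, this happens with probability at most $\rho_0+16n\lambda/N_2$. By the chain rule, the divergence between the stopped versions of $P$ and $\hat P$ is at most $384na\lambda/N_2$. Pinsker's inequality yields

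$$\mathrm{TV}(P,\hat P)\le\rho_0+\frac{16n\lambda}{N_2}+\sqrt{\frac{192na\lambda}{N_2}}\le\varepsilon .$$

In both parts, $m+N_1+N_2$ has the claimed order. □

## C The Distance Tests and Proof of Theorem 2

Put $D=(D_1+D_2)/2$ and $\Delta=D_1-D_2$. We can sample $D$ by tossing a coin. Write $\Delta_S$ for the restriction of $\Delta$ to a set $S$. For weights $\nu$ bounded below by a positive number, define

$$b^2=\sum_x\frac{D(x)^2}{\nu(x)},\qquad\Gamma=\sum_x\frac{\Delta(x)^2}{\sqrt{\nu(x)}}.$$

Hölder's inequality, applied to $|\Delta|^{4/3}=(\Delta^2/\sqrt\nu)^{2/3}\nu^{1/3}$, gives

$$\|\Delta_S\|_{4/3}^2\le\Gamma\sqrt{\nu(S)}.\tag{3}$$

**Algorithm 2** (parameters $\nu,M,b_0$).

1. Draw $M$ fresh strings from each of $D_1,D_2$. Let $\hat\Delta$ be the difference of their empirical distributions.
2. Independently obtain $\hat\Delta'$ in the same way.
3. Reject equality if $Z=\sum_x\hat\Delta(x)\hat\Delta'(x)/\sqrt{\nu(x)}$ is at least $10b_0/M$.

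**Lemma 4.** *Suppose $b\le b_0$. If $\Gamma=0$ or $\Gamma\ge200b_0/M$, Algorithm 2 errs with probability at most $0.04$.*

*Proof.* Let $g=\nu^{-1/2}$, $\xi=\hat\Delta-\Delta$ and $\xi'=\hat\Delta'-\Delta$. Then

$$Z-\Gamma=\langle g\Delta,\xi\rangle+\langle g\Delta,\xi'\rangle+\langle g\xi',\xi\rangle$$

is a sum of uncorrelated centred terms. For bounded $f$ we have $\operatorname{Var}\langle f,\xi\rangle\le(2/M)\sum f^2D$. Also $gD\le b$ pointwise. With $u=b_0/M$,

$$\operatorname{Var}Z\le\frac4M\sum g^2\Delta^2D+\frac4{M^2}\sum g^2D^2\le4u\Gamma+4u^2 .$$

Chebyshev's inequality bounds the error by $4/100$ in the first case and by $804/190^2$ in the second. □

Both choices of weights use the fact that $\mathbb E[1/(1+C)]\le1/(Mr)$ for $C\sim\mathrm{Bin}(M,r)$. It suffices to obtain error probability $0.1$ and then take a majority vote.

*Part (i).* By monotonicity of norms, assume $p=3/2$. Take $M=\lceil6000/\mu^2\rceil$. Let $C(x)$ count $x$ among $M$ draws from $D$, and set $\nu(x)=(1+C(x))/M$. Then $\mathbb Eb^2\le1$, so $b\le b_0=5$ with probability at least $0.96$. The set $S$ of observed strings has $\nu(S)\le2$.

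Suppose $\|\Delta\|_{3/2}\ge\mu$. If $\|\Delta_S\|_{3/2}\ge\mu/2$, then (3) gives $\Gamma\ge\mu^2/6$. Otherwise Cauchy–Schwarz gives

$$(\mu/2)^3\le\|\Delta_{S^c}\|_{3/2}^3\le2\|\Delta_{S^c}\|_2^2,$$

and $\Gamma\ge\sqrt M\mu^3/16\ge\mu^2/6$. In both cases Lemma 4 applies.

*Part (ii).* First let $p=4/3$. Put

$$h=\log(100(L+2)M),\quad\theta=h/M,\quad b_0=5\sqrt{n+2},\quad V=2+200a(L+2)h.$$

Choose $M=\tilde O(\sqrt{naL}/\mu^2)$ so that $M\ge800b_0\sqrt V/\mu^2$.

Draw $M$ strings from $D$ and let $\mathcal T$ be the set of all their prefixes. Since $\sum_w\pi(w)\le L+2$, at most $(L+2)M$ words have $\pi(w)>\theta$. Each is missing from $\mathcal T$ with probability at most $e^{-h}$. Also $\mathbb E|\mathcal T|\le(L+2)M$. With probability at least $0.98$, therefore, $\mathcal T$ contains all these words and $|\mathcal T|\le100(L+2)M$. Fix such a $\mathcal T$.

Let $F$ consist of the words outside $\mathcal T$ whose proper prefixes all lie in $\mathcal T$. Then $F$ is prefix-free, $|F|\le a|\mathcal T|$, and $\pi\le\theta$ on $F$. Every complete string outside $\mathcal T$ factors uniquely as $wv$ with $w\in F$.

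Draw $M$ more strings from $D$. Let $C(x)$ count occurrences of $x$, and let $C'(v)$ count the strings outside $\mathcal T$ whose second factor is $v$. Define weights on complete strings by

$$\nu(x)=\frac{1+C(x)}M\quad(x\in\mathcal T),\qquad\nu(wv)=\theta\,\frac{1+C'(v)}M\quad(w\in F).$$

Here $C'(v)\sim\mathrm{Bin}(M,\varphi(v))$, so Lemma 1 gives $\mathbb Eb^2\le n+2$. Thus $b\le b_0$ with probability at least $0.96$. Assume this holds.

Let $S$ consist of the complete strings in $\mathcal T$, of which there are at most $M$, and all strings $wv$ with $C'(v)\ge1$. Then $\nu(S)\le2+2\theta|F|\le V$. Outside $S$ we have $\nu=h/M^2$. Interpolation and $|\Delta|\le2D$ give

$$\|\Delta_{S^c}\|_{4/3}^2\le\|\Delta\|_1\|\Delta_{S^c}\|_2\le4b_0\sqrt h/M\le\mu^2/4.$$

If $\|\Delta\|_{4/3}\ge\mu$, it follows that $\|\Delta_S\|_{4/3}\ge\mu/2$. By (3), $\Gamma\ge\mu^2/(4\sqrt V)\ge200b_0/M$. Lemma 4 applies, and the total error probability is at most $0.1$.

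The same test covers $p>4/3$ by monotonicity. For $p<4/3$, interpolation gives

$$\|\Delta\|_p\le\|\Delta\|_1^{1-4/p'}\|\Delta\|_{4/3}^{4/p'}.$$

We may therefore run it with separation $(\mu/2)^{p'/4}$, which yields the exponent $p'/2$. □

## D Proof of Theorem 3

We first prove (i). Suppose a learner succeeds with the stated number $N$ of strings. Decreasing $\eta$ only allows it more strings, so we may assume that $|\Sigma|^{-\eta}\mu^{-2}$ grows polynomially.

Choose a constant $K$ with $|\Sigma|(N+|\Sigma|)L=o(|\Sigma|^K)$. Put $J=\lceil4(K+1)/\eta\rceil$, fix an integer $k>2(K+J+1)$, and let $s=|\Sigma|-2k-5$. Implied constants below may depend on $k$ and on the fixed exponents.

### D.1 The Automata

The alphabet consists of $[s]$, a letter $\#$, the *key hints* $\mathsf u_{t,y}$ for $1\le t\le k$, and the *loop hints* $\mathsf v_{t,y}$ for $t\in\{0,1\}$. In both cases $y\in\{0,1\}$. Every hint is followed by termination.

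For a large constant $C_0$, put $B=\lfloor n/C_0\rfloor$, $R=\lfloor L/C_0\rfloor$ and $\theta=2k\mu$. There are $B$ blocks. Block $j$ has two secrets $f^j,g^j$ and a distinct address, a word of fixed constant length over $[s]$.

There are three kinds of *main states*. The *public part* of a main state is its kind together with the data before the semicolon below; for an address state it is the whole state. With probability $1/R$, every main state takes a *name exit*: it emits $\#$, followed by a name of fixed constant length identifying its public part, and terminates. The remaining probability is assigned as follows, with $e$ a fresh noise bit each time.

- **Address states** are the internal nodes of the trie of addresses. The root is the initial state. It uses a fraction $1-\beta$ of its remaining probability to terminate, where $\beta$ is chosen below. Otherwise the trie spells a uniform address $j$ and passes to the key state $(j,0;\ )$.
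- **Key states** are $(j,i;z_1,\dots,z_i)$ for $0\le i<k$. Such a state emits $\mathsf u_{t,y}$ with probability $(1+\theta(-1)^{y\oplus z_t})/(4k)$ if $t\le i$, and $1/(4k)$ if $t>i$. With the remaining probability $1/2-1/R$ it emits a uniform $\sigma\in[s]$ and appends $z_{i+1}=g^j_{i+1}(\sigma)$. After the $k$-th letter it passes to the loop state $(j,0;c,0)$, where $c=\bigoplus_tz_t$. These $k$ letters form the *key tuple*.
- **Loop states** are $(j,i;c,b)$ for $0\le i\le k$. With probability $1/R$, such a state picks a uniform bit $t$ and emits $\mathsf v_{t,y}$ with $y=c\oplus tb\oplus e$. With the remaining probability $1-2/R$ it advances:
  - If $i<k$, it emits a uniform $\sigma\in[s]$ and moves to $(j,i+1;c,b\oplus f^j_{i+1}(\sigma))$.
  - If $i=k$, it emits the *label* $b\oplus e$ and moves to $(j,0;c,0)$. This completes a *round*.

Names and terminations are implemented by deterministic states, one for each word remaining to be emitted. The result is a PDFA with $O(B)$ states and expected length at most $R+O(1)$ from every state. For large $C_0$ these quantities are at most $n$ and $L$, and $1/(4R)\ge\mu$.

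The automaton is $\mu_\infty$-distinguishable:

- Main states with different public parts differ by $1/R$ on a name.
- Distinct key states with the same public part differ by $2\theta/(4k)=\mu$ on a key hint.
- Distinct loop states with the same public part disagree on $c$ or on $c\oplus b$, so they differ by $1/(4R)$ on a loop hint.
- Deterministic states generate distinct point masses, while a main state gives every string probability at most $1-1/R$.

The *skeleton* of a string is obtained by erasing the values of its labels and the bit $y$ of its hint, if any. The law of the skeleton does not depend on the secrets.

Let $r_0=\lfloor R/(k+1)\rfloor$. Let $E$ be the event that the skeleton has at least $r_0$ complete rounds and ends with a name exit. A string reaches the loop with probability $\Omega(\beta)$. It then survives $R$ steps with probability $(1-2/R)^R=\Omega(1)$, and finally takes a name exit with probability $1/2$. Thus $P(E)=\Omega(\beta)$, and we can choose $\beta=O(\varepsilon/L)$, below 1 for large $s$, so that

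$$\varepsilon\le r_0P(E)/400.\tag{4}$$

### D.2 A Good Hypothesis Recognizes Labels

In a *trial*, draw $x$ from $P$ conditioned on $E$, and obtain $x'$ by replacing its labels with uniform bits. The hypothesis *wins* if $\hat P(x)>\hat P(x')$.

**Lemma 5.** *If (4) holds, $\mathrm{KL}(P\|\hat P)\le\varepsilon$, and $r_0$ exceeds an absolute constant, then $\hat P$ wins with probability at least $0.8$.*

*Proof.* A string in $E$ consists of a skeleton $w$ and a vector $\ell$ of $r\ge r_0$ labels. By the chain rule and (4), the variable $Y=\log(P(\ell|w)/\hat P(\ell|w))$ has mean at most $r_0/400$ given $E$. Its negative part has mean at most $\mathbb E[e^{-Y}\mid E]\le1$. Markov's inequality gives $Y\le r_0/20+20$ with probability at least $0.95$.

Given $w$, the variable $\log(2^rP(\ell|w))$ is a sum of $r$ independent bounded terms of mean $\frac34\log\frac32+\frac14\log\frac12>0.13$. For large $r_0$ it is at least $r/10$ with probability at least $0.95$.

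So with probability at least $0.9$ we have $2^r\hat P(\ell|w)\ge e^{r_0/20-20}\ge10$. At most a tenth of all label vectors can have such a large probability. The winning probability is therefore at least $0.81$. □

### D.3 The Reduction

Consider the following experiment. Draw independent uniform secrets, run the learner on $N$ strings, and conduct $s$ independent trials. Declare *success* if at least $2s/3$ are won. The learner and evaluator are stopped at their polynomial time bounds, and a trial they fail to complete counts as lost. We compare three worlds:

- World 0 uses the automata as defined.
- World 1 replaces the bit $y$ of every loop hint by a uniform bit.
- World 2 additionally replaces every label, in training and in trials, by a uniform bit.

By Lemma 5, World 0 succeeds with probability at least $1/2-o(1)$. In World 2, the two strings of a trial are exchangeable given the training sample, so success has probability $o(1)$. We derive a contradiction by simulating these worlds from noisy XOR challenges. Skeletons, including those conditioned on $E$, can be sampled in expected polynomial time.

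**Worlds 1 and 2.** Draw all skeletons, the secrets $g^j$, and independent uniform secrets $r^j$ to serve as masks. Generate key hints from $g^j$, and give loop hints uniform bits. For each complete round in block $j$, take a fresh challenge pair $(\sigma,y)$. Use $\sigma$ as the letters of the round and $y\oplus r^j(\sigma)$ as its label.

A planted challenge with secret $z$ produces World 1, with independent uniform secrets $f^j=z\oplus r^j$. A random challenge produces World 2. The expected number of rounds is $O((N+s)L)$, so $s^K$ pairs suffice with probability $1-o(1)$. Since $K<k/2$, the assumption implies that World 1 succeeds with probability $o(1)$.

**Worlds 0 and 1.** Now draw the skeletons and the secrets $f^j$, and generate all labels. Trial strings contain no hints, so they are complete. We must supply the hint bits in the training sample without knowing all of $g^j$.

*Key hints.* A key hint *concerns the entry* $(j,t,\sigma)$ if it has index $t$, is emitted in block $j$ after at least $t$ key letters, and the $t$-th key letter is $\sigma$. Hints that concern no entry have uniform bits.

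The expected number of hints concerning a given entry is at most $N\beta/(Bs)=O(s^{-\eta}\mu^{-2})$. This bound grows polynomially. By Chernoff and union bounds, with probability $1-o(1)$ every entry has $h=O(s^{-\eta}\mu^{-2})$ hints.

Let $\Lambda_0,\Lambda_1$ be the laws of an entry's $h$ hint bits when its value is 0 or 1. For large $s$ the divergence per bit is at most $4\theta^2$. By Pinsker's inequality,

$$\mathrm{TV}(\Lambda_0,\Lambda_1)\le\theta\sqrt{2h}=O(s^{-\eta/2})\le\omega,\qquad\text{where }\omega=1/\lceil s^{\eta/4}\rceil .$$

Let $\Lambda$ be the normalization of $\min(\Lambda_0,\Lambda_1)$. There are then distributions $\Lambda'_0,\Lambda'_1$ with

$$\Lambda_i=(1-\omega)\Lambda+\omega\Lambda'_i\qquad(i=0,1).$$

All these laws can be sampled efficiently, because their probabilities depend only on the number of ones.

Declare each entry *open* independently with probability $\omega$, and *closed* otherwise. Draw uniform masks $r^j$. For the unknown challenge secret $z$, define

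$$g^j_t(\sigma)=\begin{cases}r^j_t(\sigma)&\text{if }(j,t,\sigma)\text{ is open},\\ r^j_t(\sigma)\oplus z_t(\sigma)&\text{if it is closed}.\end{cases}$$

These secrets are uniform and independent of the skeletons, the open set and $z$. Draw the hint bits of a closed entry from $\Lambda$. Draw those of an open entry from $\Lambda'_i$, where $i$ is its known value. The key hints now have the correct law given the secrets, and we have not used $z$ to generate them.

*Loop hints.* Strings ending in loop hints contain no key hints. Their key tuples are uniform and independent of the open set. With probability $1-O(N\omega^J)=1-o(1)$, each such tuple has fewer than $J$ open entries. Also with probability $1-o(1)$, every table has at least $s/2$ closed entries.

Guess the $k$ bits $z_t(0)$ uniformly. Consider a string in block $j$ that ends in a loop hint. Let $\sigma$ be its key tuple and $I$ the set of positions of its open entries. Scan unused challenge pairs until finding $(\sigma',y)$ such that

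$$\sigma'_t=0\ \text{ for }t\in I,\qquad(j,t,\sigma'_t)\text{ is closed for }t\notin I.$$

Replace $\sigma_t$ by $\sigma'_t$ for $t\notin I$. This resamples those letters uniformly among the closed ones, so it preserves the law of the skeleton. Using the guesses, compute

$$\tilde c=y\oplus r^j(\sigma)\oplus\bigoplus_{t\in I}z_t(0).$$

If the loop hint has index $t_0$, give it the bit $\tilde c\oplus t_0b$. The running parity $b$ is known from $f^j$.

If the challenge is planted and the guesses are correct, then $\tilde c=g^j(\sigma)\oplus e$. The noise is fresh, since pairs were selected by their tuples alone. We have therefore simulated World 0. If the challenge is random, the bits $\tilde c$ are independent and uniform, and we have simulated World 1 whatever the guesses.

Each scan uses at most $2^ks^J$ pairs in expectation. Thus $s^{K+J+1}$ pairs suffice with probability $1-o(1)$. Abort if any of the high-probability events above fails. The experiment succeeds with probability at least $2^{-k-1}-o(1)$ on planted challenges and $o(1)$ on random ones. Since $K+J+1<k/2$, this contradicts the assumption and proves (i).

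### D.4 Proof of Part (ii)

Suppose first that $\kappa(p)=2$. Take $n=L=1/\varepsilon=|\Sigma|$ and $1/\mu=|\Sigma|^d$, for an integer $d\ge\max\{1,4C/\eta\}$. The proposed learner uses at most $|\Sigma|^{2d}$ strings and learns all $\mu_\infty$-distinguishable targets. This contradicts (i).

Suppose now that $\kappa(p)=p'/2$. Choose $k\ge6$ with $\eta k/p'\ge C+2$. Keep only the loop of one block, without the key $c$ and without hints. Its main states are $(i;b)$, and the initial state is $(0;0)$. Each takes its name exit with probability $1/R$ and otherwise advances.

Let $\varepsilon=1/2$ and let $R$ be a large constant. Then $n$ and $L$ are constants, and $P(E)\ge(1-1/R)^R\ge1/4$. Hence (4) holds and Lemma 5 applies.

To compare $(i;0)$ with $(i;1)$, consider the strings that finish the current round with label 0 and then take the name exit. There are $s^{k-i}$ of them, and on each the two probabilities differ by $\Omega(s^{-(k-i)})$. The $L_p$ distance is therefore $\Omega(s^{-(k-i)/p'})$. All other pairs of states are at distance at least $1/R$. The automaton is thus $\mu_p$-distinguishable with $\mu=\Theta(s^{-k/p'})$.

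The proposed learner runs in time polynomial in $s$ and uses

$$O(s^{C+k/2-\eta k/p'})=O(s^{k/2-2})$$

strings. Without hints, Worlds 0 and 1 coincide. With probability $1-o(1)$, the first simulation of Sect. D.3 needs at most $s^{k/2-1}$ challenge pairs. It succeeds with probability at least $1/2-o(1)$ on planted challenges and $o(1)$ on random ones, contradicting the assumption. □
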